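\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\DeltaK}{\Delta_K}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\PUCal}{\operatorname{PUCal}}

\title{Reweighting the Rounds Gives a Short Proof\\of Simultaneous Multiclass U-Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much analysis does it take to show that one forecaster is optimal for both bounded and smooth proper losses?  \citet{dewasurendra2026} proved this for Dirichlet Follow-the-Leader, using nonsmooth integration by parts on the simplex for the first class and a separate argument for the second.  We give one elementary proof for both.  If each round receives an independent exponential weight, the forecaster becomes ordinary Follow-the-Leader on the weighted rounds.  The weights have mean one, so the usual telescoping sum for that weighted game already bounds the original expected regret.  With $S_T$ distinct outcomes in $T$ rounds, estimating its terms gives
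\begin{align*}
 \Reg_\ell(T)&\leq4\sqrt{S_TT}
 &&\text{for every proper $\ell$ with values in $[-1,1]$},\\
 \Reg_\ell(T)&\leq2\beta\log(T+1)
 &&\text{if $\ell$ is also $\beta$-smooth.}
\end{align*}
This is the full theorem for the same algorithm, with the smooth constant lowered from $5/2$ to $2$.  The proof never differentiates a Bayes risk or writes down a Dirichlet density.
\end{abstract}

\section{Introduction}

A forecaster who does not know how its predictions will be scored would like small regret under all proper losses at once.  This goal is known as U-calibration \citep{kleinberg2023}.  With $K$ outcomes and $T\geq K$ rounds, the best expected regret that can be guaranteed for all bounded proper losses is of order $\sqrt{KT}$ \citep{luo2024}.  On smooth losses, Follow-the-Leader (FTL) does much better, with regret of order $\log T$.

\citet{frongillo2026a} came close to both rates with a single algorithm, losing extra factors in $K$.  \citet{dewasurendra2026} removed those factors by predicting
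\[
 P_t\sim\Dir(c_{t-1}),
\]
where $c_{t-1}$ counts the past outcomes.  The worst-case part of that proof depends on a \emph{count-deletion identity}, which expresses a Dirichlet-averaged loss as a difference of averaged Bayes risks.  Its derivation uses almost-everywhere differentiability of concave functions, integration by parts on a simplex face, a boundary flux estimate, mollification, and a limit in the Dirichlet parameter.  The smooth part is a second argument, which compares the forecaster with FTL and then analyzes FTL by semiconcavity.  The later work of \citet{frongillo2026b} also starts from count deletion.

We show that the identity can be bypassed.  A Dirichlet draw is an average of the past outcomes with independent standard exponential weights $w_1,w_2,\ldots$.  Our main step is to \emph{score} the rounds with these same weights.  The forecast in round $t$ is independent of $w_t$, so its expected loss is unchanged.  In the weighted game, however, it is an exact leader, and no perturbation term has to be paid for.  The extra factor $w_t$ is then removed by the rule
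\begin{equation}
 \E[w\,h(w)]=\E\,h(w+w'),                      \label{eq:size}
\end{equation}
where $w,w'$ are independent standard exponentials and $h$ is bounded and measurable.  The rule holds because $w$ has density $e^{-x}$ and $w+w'$ has density $xe^{-x}$.

The proof has three steps:
\begin{itemize}
\item A telescoping sum bounds the regret by $\sum_t\E\delta_t$, where $\delta_t$ is the amount by which the old weighted leader trails the new one (Section~\ref{sec:weighted}).
\item For a bounded loss, $\E\delta_t\leq2/\sqrt m$ if the current outcome has occurred $m\geq1$ times before (Section~\ref{sec:worst}).
\item For a $\beta$-smooth loss, $\E\delta_t\leq2\beta/(t+1)$ (Section~\ref{sec:smooth}).
\end{itemize}

The algorithm and the theorem are due to \citet{dewasurendra2026}.  What we add is the shorter proof and the smaller smooth constant.  As in that paper, the supremum over losses is taken outside the expectation.

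\section{Setting and algorithm}\label{sec:setting}

In each round $t=1,\ldots,T$, the forecaster announces a point $P_t$ of the probability simplex $\DeltaK$ and then sees an outcome $y_t$ among its vertices $e_1,\ldots,e_K$.  The outcome sequence is fixed in advance, except in Appendix~\ref{app:adaptive}.  Put $c_t=\sum_{s\leq t}y_s$ and $q_T=c_T/T$, and let $S_T$ count the nonzero coordinates of $c_T$.

A loss is a measurable function $\ell:\DeltaK\times\{e_1,\ldots,e_K\}\to[-1,1]$.  We extend it linearly in the second argument by $\ell(p,z)=\sum_iz_i\ell(p,e_i)$ for $z\in\mathbb R^K$.  It is \emph{proper} if
\[
 \ell(q,q)\leq\ell(p,q)\qquad\text{for all }p,q\in\DeltaK.
\]
The best constant forecast is then $q_T$, and the expected regret is
\[
 \Reg_\ell(T)=\E\sum_{t=1}^T\ell(P_t,y_t)-\ell(q_T,c_T).
\]
The pseudo-U-calibration error $\PUCal_T$ is the supremum of $\Reg_\ell(T)$ over all proper losses.  For $\beta\geq0$, a loss is \emph{$\beta$-smooth} if it is differentiable in its first argument and
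\begin{equation}
 \ell(p,y)-\ell(q,y)
 \leq\langle\nabla\ell(q,y),p-q\rangle+\frac\beta2\|p-q\|_2^2   \label{eq:smooth}
\end{equation}
for all $p,q\in\DeltaK$ and all outcomes $y$.  Derivatives are taken within the simplex, so they are one-sided at its boundary.

For a nonzero count vector $c$, the law $\Dir(c)$ is that of $Z/\|Z\|_1$, where the coordinates $Z_i\sim\mathrm{Gamma}(c_i,1)$ are independent.  Here $\mathrm{Gamma}(m,1)$ is the law of a sum of $m$ independent standard exponentials, and the empty sum is zero.  For $m\geq1$ it has mean $m$, variance $m$, and density
\[
 \gamma_m(x)=\frac{x^{m-1}e^{-x}}{(m-1)!},\qquad x>0.
\]

\begin{algorithm}[t]
\caption{Dirichlet Follow-the-Leader \citep{dewasurendra2026}}
\label{alg:dftl}
\begin{algorithmic}[1]
\STATE In round $1$, announce the uniform distribution $P_1$.
\STATE In each round $t\geq2$, announce a fresh sample $P_t\sim\Dir(c_{t-1})$.
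\end{algorithmic}
\end{algorithm}

\begin{theorem}[Simultaneous regret bounds]\label{thm:main}
Let $K,T\geq1$ and $H_T=\sum_{t=1}^T1/t$.  On every outcome sequence, Algorithm~\ref{alg:dftl} has
\[
 \PUCal_T\leq4\sqrt{S_TT}\leq4\sqrt{\min\{K,T\}T},
\]
and for every $\beta$-smooth proper loss it has
\[
 \Reg_\ell(T)\leq2\beta(H_{T+1}-1)\leq2\beta\log(T+1).
\]
\end{theorem}

Theorem~1 of \citet{dewasurendra2026} states the same first bound and the smooth bound $\frac52\beta H_T\leq\frac52\beta(1+\log T)$.  Since $H_{T+1}-1\leq H_T$, it follows from Theorem~\ref{thm:main}.

\section{A weighted game for every proper loss}\label{sec:weighted}

Fix a proper loss.  Let $w_1,\ldots,w_T$ and $w'$ be independent standard exponentials, and define
\[
 W_t=\sum_{s\leq t}w_s,\qquad
 Z_t=\sum_{s\leq t}w_sy_s,\qquad
 X_t=\frac{Z_t}{W_t},
\]
with $W_0=0$, $Z_0=0$, and $X_0=P_1$.  The coordinates of $Z_t$ are sums over disjoint sets of weights, with $c_{t,i}$ terms in coordinate $i$.  Hence $X_{t-1}$ has the same law as $P_t$.  By propriety and scaling,
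\begin{equation}
 X_t\text{ minimizes }\ell(\,\cdot\,,Z_t)\text{ over }\DeltaK,     \label{eq:leader}
\end{equation}
and this holds trivially for $t=0$ as well.  Thus $X_t$ is a leader after $t$ weighted rounds.  Define the \emph{leader gap}
\[
 \delta_t=\ell(X_{t-1},Z_t)-\ell(X_t,Z_t).
\]

\begin{lemma}[Reweighting]\label{lem:reweight}
$\Reg_\ell(T)\leq\sum_{t=1}^T\E\delta_t$.
\end{lemma}

\begin{proof}
Since $w_ty_t=Z_t-Z_{t-1}$,
\begin{equation}
 w_t\,\ell(X_{t-1},y_t)=\delta_t+\ell(X_t,Z_t)-\ell(X_{t-1},Z_{t-1}).   \label{eq:step}
\end{equation}
Summing over $t$ and applying \eqref{eq:leader} at time $T$ gives
\[
 \sum_{t=1}^Tw_t\,\ell(X_{t-1},y_t)
 =\sum_{t=1}^T\delta_t+\ell(X_T,Z_T)
 \leq\sum_{t=1}^T\delta_t+\ell(q_T,Z_T).
\]
Every term is at most $2W_T$ in absolute value, so we may take expectations.  The weight $w_t$ has mean one and is independent of $X_{t-1}$, so the $t$th term on the left has expectation $\E\ell(P_t,y_t)$.  On the right, $\E Z_T=c_T$ gives $\E\ell(q_T,Z_T)=\ell(q_T,c_T)$.
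\end{proof}

\section{Worst-case analysis}\label{sec:worst}

Each round changes only one coordinate of $Z_t$.  Bounding the leader gap is therefore a problem in one variable.

\begin{lemma}[Gap for bounded losses]\label{lem:bounded}
Suppose $y_t=e_j$ and let $m=c_{t-1,j}$.  Then $\E\delta_t\leq2$ if $m=0$, and $\E\delta_t\leq2/\sqrt m$ if $m\geq1$.
\end{lemma}

\begin{proof}
By \eqref{eq:leader}, $\ell(X_{t-1},Z_{t-1})\leq\ell(X_t,Z_{t-1})$.  Substituting $Z_t=Z_{t-1}+w_te_j$ in the definition of $\delta_t$ thus gives
\begin{equation}
 \delta_t\leq w_t\bigl[\ell(X_{t-1},e_j)-\ell(X_t,e_j)\bigr].      \label{eq:stability}
\end{equation}
The right side is at most $2w_t$, which settles $m=0$.

For $m\geq1$, write $Z_{t-1}=V+Ge_j$ with $V_j=0$.  Then $V$, $G$, $w_t$, and $w'$ are independent, and $G$ has density $\gamma_m$.  For $x>0$, set
\[
 g(x)=\E\,\ell\Bigl(\frac{V+xe_j}{\|V\|_1+x},\,e_j\Bigr)\in[-1,1].
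\]
Take expectations in \eqref{eq:stability} and apply \eqref{eq:size} conditionally on $G$:
\[
 \E\delta_t
 \leq\E[w_t\,g(G)]-\E[w_t\,g(G+w_t)]
 =\E g(G)-\E g(G+w_t+w')
 \leq\int_0^\infty|\gamma_m-\gamma_{m+2}|.
\]
Since $\gamma_{m+1}(x)=(x/m)\gamma_m(x)$, Cauchy--Schwarz gives
\begin{equation}
 \int_0^\infty|\gamma_m-\gamma_{m+1}|
 =\frac{\E|G-m|}{m}
 \leq\frac{\sqrt{\operatorname{Var}G}}{m}=\frac1{\sqrt m}.          \label{eq:gamma}
\end{equation}
Using this at $m$ and at $m+1$ yields $\E\delta_t\leq1/\sqrt m+1/\sqrt{m+1}\leq2/\sqrt m$.
\end{proof}

A class that occurs $N\geq1$ times runs through $m=0,\ldots,N-1$.  Because $\sum_{m=1}^Nm^{-1/2}\leq1+\int_1^Nx^{-1/2}\,dx=2\sqrt N-1$, its rounds contribute at most $2+2(2\sqrt N-1)=4\sqrt N$ to the sum in Lemma~\ref{lem:reweight}.  Cauchy--Schwarz over the $S_T$ observed classes now gives
\[
 \Reg_\ell(T)\leq4\sum_{j=1}^K\sqrt{c_{T,j}}\leq4\sqrt{S_TT}.
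\]
As $\ell$ was arbitrary and $S_T\leq\min\{K,T\}$, the first claim of Theorem~\ref{thm:main} follows.

\section{Smooth-loss adaptation}\label{sec:smooth}

The leader gap is the excess of a function over its minimum.  When the function is smooth, this excess is at most quadratic in the distance the leader moves.

\begin{lemma}[Gap for smooth losses]\label{lem:smooth}
If $\ell$ is proper and $\beta$-smooth, then $\E\delta_t\leq2\beta/(t+1)$ for every $t\geq1$.
\end{lemma}

\begin{proof}
Let $p,q\in\DeltaK$, with $q$ in the relative interior.  Average \eqref{eq:smooth} over $y\sim q$.  The linear term vanishes, because $q$ is an interior minimizer of $\ell(\,\cdot\,,q)$.  Therefore
\begin{equation}
 \ell(p,q)-\ell(q,q)\leq\frac\beta2\|p-q\|_2^2.                    \label{eq:quadratic}
\end{equation}
A differentiable loss is continuous, so \eqref{eq:quadratic} extends to all $q\in\DeltaK$.

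For every $t\geq1$ we have $X_t-X_{t-1}=(w_t/W_t)(y_t-X_{t-1})$, and the simplex has squared diameter at most $2$.  Hence
\[
 \delta_t=W_t\bigl[\ell(X_{t-1},X_t)-\ell(X_t,X_t)\bigr]
 \leq\frac\beta2W_t\|X_t-X_{t-1}\|_2^2
 \leq\beta\,\frac{w_t^2}{W_t}.
\]
Applying \eqref{eq:size} conditionally on $W_{t-1}$ gives
\[
 \E\frac{w_t^2}{W_t}
 =\E\Bigl[w_t\cdot\frac{w_t}{W_{t-1}+w_t}\Bigr]
 =\E\,\frac{w_t+w'}{w_1+\cdots+w_t+w'}
 =\frac2{t+1},
\]
since each of $t+1$ exchangeable weights has expected share $1/(t+1)$ of their total.
\end{proof}

Lemmas~\ref{lem:reweight} and~\ref{lem:smooth} give $\Reg_\ell(T)\leq2\beta\sum_{t=1}^T1/(t+1)=2\beta(H_{T+1}-1)\leq2\beta\log(T+1)$.  This finishes the proof of Theorem~\ref{thm:main}.

\section{Related work and interpretation}\label{sec:related}

\paragraph{U-calibration.} The problem originates with \citet{kleinberg2023}, the optimal multiclass rate with \citet{luo2024}, and the question of simultaneous optimality with \citet{frongillo2026a}.  The closest work to ours is \citet{dewasurendra2026}, and we keep two ideas from its proof.  Estimate \eqref{eq:gamma} is a one-dimensional Gamma version of its Dirichlet likelihood-ratio bound, and the class-by-class summation is taken from there too.  \citet{frongillo2026b} add one pseudo-count to each class and obtain near-minimax regret for every proper loss, including unbounded ones.  Their analysis of that variant combines count deletion with Stein's identity for the Beta law and Bernstein approximation.  For binary outcomes and cost-sensitive classification losses, \citet{lewi2019} had earlier proved $O(\sqrt T)$ adversarial regret for Beta posterior sampling by identifying the worst sequences.

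\paragraph{Leaders and random weights.} The tools we combine are all known.  Randomly weighted averages are the Bayesian bootstrap of \citet{rubin1981}, and \citet{lyddon2019} study minimizers of losses weighted in this way.  Analyzing a randomized forecaster with one noise sample shared by all rounds is standard for perturbed leaders \citep{kalai2005,hutter2005}.  The telescoping sum \eqref{eq:step} is the unregularized case of the strong FTRL lemma \citep{mcmahan2017}, and \eqref{eq:stability} relaxes it to the usual be-the-leader bound.  For related analyses through Bregman divergences, see \citet{huang2017} and, for proper losses, \citet{fichtl2026}.  Rule \eqref{eq:size} is size biasing of the exponential law \citep{arratia2019}.  The nearest precedents for our method follow the leader on a history with Bernoulli weights: dropout perturbation \citep{vanerven2014} and especially sampled fictitious play \citep{li2016}, whose analysis reduces regret to changes of the randomly weighted leader and then uses anti-concentration.  Our observation is that with exponential weights this approach applies exactly to Algorithm~\ref{alg:dftl} and yields both of its optimal rates.

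\paragraph{Why count deletion is not needed.} The original proof has to control $\sum_t\E\ell(X_t,y_t)$, the unweighted loss of a forecaster that looks one round ahead.  The point $X_t$ is generally not a leader for unweighted losses, and count deletion repairs this mismatch.  Weighting the score removes the mismatch itself.  Propriety then applies to each realization of the weights, regardless of whether the loss is continuous or which face contains $X_t$.  Since the resulting gap $\delta_t$ is already quadratic for smooth losses, the comparison with deterministic FTL and the separate FTL bound also drop out.

\section{Limitations and conclusion}

We prove upper bounds on expected regret for each loss.  We do not bound the expected supremum over losses, and we do not reprove the lower bounds that make these rates optimal.  The original proof also passes through the estimate $2S_T+2\sum_j\sqrt{c_{T,j}}$, which can be smaller than our $4\sum_j\sqrt{c_{T,j}}$ by a factor approaching two.  The theorem does not require it, but Appendix~\ref{app:deletion} shows how to recover it.

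Dirichlet Follow-the-Leader can be analyzed as plain FTL on randomly weighted rounds.  Its two guarantees are then two estimates of the same leader gap.

\appendix

\section*{AI use statement}
The proofs and text of this paper were produced by an AI system.

\section{Adaptive outcomes}\label{app:adaptive}

The shared weights exist only in the analysis.  Algorithm~\ref{alg:dftl} itself samples afresh, so the usual reduction to fixed sequences applies \citep{hutter2005}.  Let $a(c,y)$ be the expected loss on outcome $y$ of the forecast that the algorithm draws at count vector $c$.  Theorem~\ref{thm:main} bounds the deterministic quantity
\[
 R(y_1,\ldots,y_T)=\sum_{t=1}^Ta(c_{t-1},y_t)-\ell(q_T,c_T)
\]
for every sequence.  Now let $y_t$ depend on earlier forecasts and outcomes, while being conditionally independent of $P_t$ given that history.  Conditioning on the history and on $y_t$ gives $\E\ell(P_t,y_t)=\E a(c_{t-1},y_t)$, so the expected regret equals $\E R(y_1,\ldots,y_T)$.  It is therefore at most $4\E\sqrt{S_TT}\leq4\sqrt{\min\{K,T\}T}$, and at most $2\beta(H_{T+1}-1)$ for a $\beta$-smooth loss.

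\section{Recovering count deletion and a sharper Lemma~\ref{lem:bounded}}\label{app:deletion}

Nothing in this appendix is used for Theorem~\ref{thm:main}.  Condition on $Z_{t-1}$ and let $\phi(s)=\min_p\ell(p,Z_{t-1}+sy_t)$ for $s\geq0$.  As a minimum of affine functions with slopes in $[-1,1]$, the function $\phi$ is concave and Lipschitz.  At $s>0$, propriety shows that one of the minimizing affine functions has slope
\[
 h(s)=\ell\Bigl(\frac{Z_{t-1}+sy_t}{W_{t-1}+s},\,y_t\Bigr).
\]
Thus $h(s)$ is a supergradient of $\phi$ at $s$, and $\phi(w_t)-\phi(0)=\int_0^{w_t}h(s)\,ds$.  Since $\Pr(w_t>s)=e^{-s}$, this integral has conditional expectation $\int_0^\infty h(s)e^{-s}\,ds$, which is also the conditional expectation of $h(w_t)=\ell(X_t,y_t)$.  Averaging over $Z_{t-1}$ gives
\[
 \E\ell(X_t,y_t)=\E\ell(X_t,Z_t)-\E\ell(X_{t-1},Z_{t-1}).
\]
The total $W_t$ of the Gamma coordinates is independent of their proportions $X_t$, so $\E\ell(X_t,Z_t)=t\,\E\ell(X_t,X_t)$.  The display is therefore the count-deletion identity of \citet{dewasurendra2026} at integer parameters.

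Substituting it into the expectation of \eqref{eq:step} shows that
\[
 \E\delta_t=\E\bigl[\ell(X_{t-1},y_t)-\ell(X_t,y_t)\bigr].
\]
For $m\geq1$, in the notation of Lemma~\ref{lem:bounded}, the right side equals $\int_0^\infty g\,(\gamma_m-\gamma_{m+1})$, which is at most $1/\sqrt m$ by \eqref{eq:gamma}.  First occurrences still cost at most $2$ each, so Lemma~\ref{lem:reweight} gives $\Reg_\ell(T)\leq2S_T+2\sum_j\sqrt{c_{T,j}}$.

\end{document}
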